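\documentclass[10pt,twocolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Worst-Case Cost of Limiting the Cluster Size\\ in Noncoherent Coordinated Multipoint Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much sum rate can be lost when each of $N$ users may be served by at most $s$ of $K$ distributed antennas. We consider noncoherent coordinated multipoint (CoMP) transmission with fixed and known gains, per-antenna power limits and one channel per user. Interference is arbitrary and is treated as noise. For single-antenna users, the total loss is at most $K/(es)$ nats, whatever the number of users, and the constant $1/e$ is sharp. Thus joint transmission gains at most $0.531$ bit per antenna over the best selection of one antenna per user. For users with $r\le s$ receive antennas and $K\ge32s$, the worst-case loss per user equals $[r^2/s-1]^++r\ln(1+K/(sN))$ up to absolute constant factors. The same laws give the sum capacity lost in a parallel Gaussian multiple access channel when at most $s$ transmitters may share a subcarrier. The upper bounds are met by efficient algorithms that thin out any given power allocation. For single-antenna users without interference, this solves joint cluster selection and power allocation within an additive error that is optimal up to a constant factor for general weights, unless P${}={}$NP.
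\end{abstract}

\section{Introduction}
In a distributed antenna system (DAS), several antennas can transmit to the same user. This is known as coordinated multipoint (CoMP) transmission \cite{Sawahashi}. Its noncoherent form needs no phase alignment between the antennas, since their received powers simply add \cite{Zhang,Vu}. Each additional serving antenna still costs backhaul traffic and signaling, so the serving cluster of a user is kept small. The extreme case of one antenna per user is called point selection \cite{Nguyen}.

Zhang \emph{et al.} \cite{Zhang} gave a distributed power allocation algorithm for noncoherent CoMP. They take small clusters as given, and they replace the interference by a constant in order to obtain a convex problem. Two questions remain: how much throughput do small clusters give up, and how should they be chosen? Both questions involve nonconvex optimization. Sum rate maximization with interference is NP-hard \cite{Luo}, and so is the choice of one antenna per user even without interference \cite{Hayashi}.

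Several works show that optimal allocations tend to be sparse. In power minimization with noncoherent transmission, a user needs several base stations only in special cases \cite{Li,Chien}. The convex problem of \cite{Zhang} also describes the sum capacity of a parallel multiple access channel. In that setting, frequency division is optimal when the band can be split arbitrarily \cite{Cheng}, and only a few out of finitely many subcarriers need to be shared \cite{LiLiu}. With $r$ receive antennas and continuously distributed fading, Yu and Rhee \cite{YuRhee} showed that $r^2$ simultaneously active transmitters suffice. These results count links. To our knowledge, the worst-case \emph{rate} lost under a prescribed cluster size has not been determined, with or without interference.

This paper studies that loss for $K$ antennas, $N$ users and cluster size $s$. The gains are fixed and known, each user occupies one channel, and interference is treated as noise. No assumption is made on the geometry, the signal-to-noise ratio (SNR) or the strength of the interference. Our contributions are the following.
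\begin{itemize}
\item[1)] For single-antenna users, the loss in sum rate is at most $K/(es)$ nats. We find its worst-case value exactly when $K\ge esN$, and within $es/(2K)$ otherwise (Theorem~\ref{thm1}). Interference does not make cooperation more valuable than this: the extremal networks have none.
\item[2)] For users with $r\le s$ receive antennas and $K\ge32s$, the worst-case loss is
\[
\Theta\Big(N\Big[\frac{r^2}{s}-1\Big]^++rN\ln\Big(1+\frac{K}{sN}\Big)\Big),
\]
with constants independent of all four parameters (Theorem~\ref{thm2}). For $s<r\le K$ it is unbounded.
\item[3)] For the convex model of \cite{Zhang}, we give polynomial-time algorithms that choose clusters and powers together. One of them forms the clusters from a given allocation in a single local message exchange (Theorem~\ref{thm3}). For general weights, the errors of these algorithms cannot be improved by more than constant factors unless P${}={}$NP (Theorem~\ref{thm4}).
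\end{itemize}

The proofs use several existing ideas. Interference is handled through the mean-square error expression of the rate, as in \cite{Shi}. The slots of Algorithm A are those of Shmoys and Tardos \cite{ST}. The constant $1/e$ also appears in Nash social welfare maximization \cite{BKV}, where Feng and Li \cite{FengLi} obtain it from the same slots. In that problem each good has one owner. Here the antennas are shared, and no link may gain power on average, which calls for a different estimate (Lemma~\ref{lem2}). Algorithm B uses the dimension count of \cite{YuRhee}, the greedy deletion of \cite{Gorokhov}, and random moves in the style of dependent rounding \cite{Gandhi}. For one user with a single total power budget, an upper bound of order $r^2/s$ is known from D-optimal design \cite{SinghXie}. Theorem~\ref{thm2} adds shared per-antenna budgets, interference, the vanishing of this term at $s=r^2$, and matching lower bounds.

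Rates are in nats. We write $[x]^+=\max\{x,0\}$ and $\ln^+x=\ln\max\{x,1\}$. For a matrix, $X^*$ is the conjugate transpose, $\|X\|$ is the spectral norm and $\|X\|_F$ is the Frobenius norm. The semidefinite order is $\preceq$. Inequalities between vectors are entrywise.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:single} and~\ref{sec:multi} treat single-antenna and multi-antenna users. Section~\ref{sec:joint} discusses distributed implementation and complexity, and Section~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
There are $K$ antennas and $N$ users, and each user has $r$ receive antennas. Antenna $k$ spends power $p_{kn}\ge0$ on user $n$. An allocation $p=(p_{kn})$ is \emph{feasible} if
\begin{equation}
\sum_n p_{kn}\le P_k,\qquad k=1,\dots,K,
\end{equation}
where $P_k>0$. The signal covariance and the noise-plus-interference covariance of user $n$ are
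\begin{align}
S_n(p)&=\sum_k p_{kn}A_{kn},\\
J_n(p)&=W_n+\sum_{k,m}p_{km}B_{kmn}.
\end{align}
Here $A_{kn},B_{kmn}\succeq0$ and $W_n\succ0$ are arbitrary Hermitian $r\times r$ matrices. The rate of user $n$ is
\begin{equation}\label{rate}
C_n(p)=\ln\det\big(I+J_n(p)^{-1}S_n(p)\big).
\end{equation}

For $r=1$, this contains the exact rate function \cite[Eq.~(1)]{Zhang} under any assignment of users to channels. An antenna that is not allowed to serve user $n$ has $A_{kn}=0$. When the interference is replaced by a constant, \eqref{rate} becomes
\begin{equation}\label{convex}
C_n(p)=\ln(1+u_n),\qquad u_n=\sum_k\gamma_{kn}p_{kn},
\end{equation}
with normalized gains $\gamma_{kn}\ge0$. We call \eqref{convex} the \emph{convex model}.

An ``antenna'' may also be an array with one power budget. Suppose that it sends to user $n$ an independent Gaussian signal of covariance $p_{kn}Q_{kn}$, where $\tr Q_{kn}=1$, through the channel $H_{kn}$. Then $A_{kn}=H_{kn}Q_{kn}H_{kn}^*$, and $B_{kmn}=H_{kn}Q_{km}H_{kn}^*$ for each co-channel user $m\ne n$. Our upper bounds hold for every choice of the $Q_{kn}$, so they also hold when the precoders are optimized, as in \cite{Vu}.

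\subsection{Problem Formulation}
A \emph{link} of $p$ is a pair $(k,n)$ with $p_{kn}>0$. A feasible allocation is \emph{$s$-clustered} if every user has at most $s$ links. Given weights $w_n>0$ with maximum $w_{\max}$, joint cluster selection and power allocation is the problem
\begin{equation}\label{problem}
V_s=\max\Big\{\sum_n w_nC_n(p):\ p\text{ is $s$-clustered}\Big\}.
\end{equation}
Unlimited cooperation achieves $V_K$.

\begin{Def}
The \emph{cooperation gap} $G_r(K,N,s)$ is the supremum of $(V_K-V_s)/w_{\max}$ over all matrices, power budgets and weights.
\end{Def}

Our algorithms start from any feasible $p$ and switch links off. They never create a link. We assume throughout that links with $A_{kn}=0$ have been removed, which lowers no rate. Users without links have rate zero and are ignored.

\section{Cluster Selection for Single-Antenna Users}\label{sec:single}
\subsection{Removing the Interference from the Analysis}
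Moving the power of one user to another antenna can disturb all other users. The next lemma, valid for every $r$, shows that this costs nothing on average if no link gains power on average.

Fix a feasible $p$. Let the columns of $U_n$ be an orthonormal basis of the range of $S_n(p)$, and define
\begin{equation}
D_n(p')=\ln\det\big(U_n^*S_n(p')U_n\big).
\end{equation}

\begin{lemma}\label{lem1}
Let $p'$ be a random feasible allocation such that $\E p'\le p$ and $D_n(p')$ is integrable. Then
\begin{equation}
\E C_n(p')\ge C_n(p)-\E\big[D_n(p)-D_n(p')\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lem1}.
\end{IEEEproof}

The signal and the interference need not be independent. It therefore remains to preserve the signal determinants while meeting the power limits in every outcome.

\subsection{Cluster Selection Algorithm}
Let $r=1$. Each user makes $s$ requests, and each request is meant to deliver the fraction $1/s$ of its received power. A request of user $n$ to antenna $k$ has size
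\begin{equation}\label{size}
z_{kn}=\frac{S_n(p)}{sA_{kn}}.
\end{equation}
The link $(k,n)$ amounts to $p_{kn}/z_{kn}$ such requests. For each user, these numbers sum to $s$.

\noindent\textbf{Algorithm A: Cluster Selection for $r=1$}

\emph{Step 1 (slots).} Antenna $k$ sorts its links by decreasing $z_{kn}$. It represents them by consecutive half-open intervals of lengths $p_{kn}/z_{kn}$, starting at $0$. Its slot $i=0,1,\dots$ is the interval $[i,i+1)$. Let $f_{n,ki}$ be the length of the intersection of this slot with the interval of user $n$.

\emph{Step 2 (assignment).} Draw a random assignment in which every user gets exactly $s$ slots, every slot gets at most one user, and user $n$ gets slot $(k,i)$ with probability $f_{n,ki}$. Each user places one request in each of its slots.

\emph{Step 3 (powers).} Each antenna grants in full the requests in its slots $i\ge1$. It grants as much of the request in slot $0$ as its remaining power allows. The output $p'_{kn}$ is the total power that antenna $k$ grants to user $n$.

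Step 2 is possible because $f$ sums to $s$ at each user and to at most $1$ at each slot. These bipartite constraints are totally unimodular. Hence $f$ is a convex combination of polynomially many integral assignments, which can be found in polynomial time.

\subsection{Performance Analysis}
Define
\begin{equation}
\psi(t)=\begin{cases}t/e,&0\le t\le e,\\ \ln t,&t\ge e.\end{cases}
\end{equation}
This function is increasing and concave, and $\ln^+t\le\psi(t)\le t/e$.

\begin{Theorem}\label{thm1}
Let $r=1$ and let $p$ be feasible. The output $p'$ of Algorithm A is $s$-clustered and satisfies $\E p'\le p$. There are numbers $\kappa_n\ge0$ with $\sum_n\kappa_n\le K$ such that
\begin{equation}\label{peruser}
\E C_n(p')\ge C_n(p)-\psi(\kappa_n/s)
\end{equation}
for every user. Consequently,
\begin{equation}\label{G1}
G_1(K,N,s)\le N\psi\Big(\frac{K}{sN}\Big)\le\frac{K}{es}.
\end{equation}
If $K\ge esN$, then $G_1(K,N,s)=N\ln\frac{K}{sN}$. Otherwise,
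\begin{equation}\label{G1low}
G_1(K,N,s)\ge\frac{K}{es}-\frac{es}{2K}.
\end{equation}
\end{Theorem}

The proof rests on one estimate for a single antenna. Let $\zeta_{ki}$ be the size of the request in slot $(k,i)$, or zero if the slot is empty. Let $\ell_k=P_k-\sum_{i\ge1}\zeta_{ki}$ be the power left for slot $0$.

\begin{lemma}\label{lem2}
In every outcome, $\ell_k>0$. Put $\rho_k=\zeta_{k0}/\ell_k$ if $\zeta_{k0}>\ell_k$, and $\rho_k=0$ otherwise. Then $\E\rho_k\le1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:thm1}, which also proves Theorem~\ref{thm1}.
\end{IEEEproof}

\emph{Remark 1:} Since $(\log_2e)/e<0.531$, point selection loses less than $0.531$ bit per antenna, summed over all users and channels. Clusters of three lose less than $0.177$ bit per antenna. Counting links alone (Step 1 of Algorithm B below) gives one bit per antenna for $s=1$.

\emph{Remark 2:} Trying all assignments in the decomposition of $f$ gives a deterministic algorithm that loses at most $w_{\max}K/(es)$ in weighted sum rate. Time sharing among them achieves \eqref{peruser} for all users at once, with the power limits met at all times.

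\emph{Remark 3:} If the power limits apply only on average over time, every request can be granted in full. The proof of Lemma~\ref{lem1} then shows that time sharing with $s=1$ loses nothing for any user.

\section{Cluster Selection for Multi-Antenna Users}\label{sec:multi}
\subsection{Cluster Selection Algorithm}
Let $r\le s$. The signal is now a matrix, and one antenna can no longer stand in for another. At the current allocation $x$, let $m_n$ be the number of links of user $n$. The \emph{leverage} of a link is
\begin{equation}
\tau_{kn}=x_{kn}\tr\big[(U_n^*S_n(x)U_n)^{-1}U_n^*A_{kn}U_n\big].
\end{equation}
The leverages of a user sum to at most $r$. They are recomputed after every change.

We use two local operations. To \emph{prune} a user to $m$, switch off its link of smallest leverage repeatedly until at most $m$ links remain. To \emph{exchange} two links of the same antenna, let $\delta$ be the smaller of their powers, and move the amount $\delta$ from one to the other in a direction chosen by a fair coin.

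\noindent\textbf{Algorithm B: Cluster Selection for $r\le s$}

\emph{Step 1 (free reduction).} Start with $x=p$. While $\sum_n[m_n-r^2]^+>K$, find a nonzero direction on the current links that preserves every $S_n$ and the total power of every antenna. Move to one of the two ends of the segment on which $x\ge0$, at random and with mean displacement zero. Afterwards, prune every user to $\max\{s,r^2\}$. Stop if $s\ge r^2$.

\emph{Step 2 (halving).} Let $s_0=\min\{r^2,\max\{s,4r\}\}$. Run one phase for each number $m=2^js_0<r^2$ with integer $j\ge0$, from the largest to the smallest. In phase $m$, a link is \emph{light} if its user has more than $m$ links and its leverage is at most $2r/m$. While some antenna has two light links, exchange them. Then prune every user to $m$.

\emph{Step 3 (completion).} Prune every user to $s$.

Deleting a link of leverage $\tau$ costs about $\tau$. An exchange removes a link with probability at least $1/2$, but its expected cost is only of order $\tau^2$. Step 2 resorts to deletion only when no exchange is available, and by then few users have too many links.

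\subsection{Performance Analysis}
\begin{Theorem}\label{thm2}
There are absolute constants $c_1,c_2>0$ with the following property. Let $r\le s$ and
\begin{equation}\label{law}
\Gamma=N\Big[\frac{r^2}{s}-1\Big]^++rN\ln\Big(1+\frac{K}{sN}\Big).
\end{equation}
For every feasible $p$, Algorithm B uses polynomially many arithmetic operations in expectation and returns an $s$-clustered $p'$ with $\E p'\le p$ and
\begin{equation}\label{upper}
\sum_n\big[C_n(p)-\E C_n(p')\big]^+\le c_2\Gamma.
\end{equation}
Hence $G_r(K,N,s)\le c_2\Gamma$. If $K\ge32s$, then also $G_r(K,N,s)\ge c_1\Gamma$. For $s<r\le K$, we have $G_r(K,N,s)=\infty$.
\end{Theorem}
\begin{IEEEproof}
See Appendices~\ref{app:up} and~\ref{app:low}.
\end{IEEEproof}

\emph{Remark 4:} The first term of \eqref{law} is the cost of shaping a covariance matrix with few links. The second is the cost of not pooling the power of many antennas. There are thus two critical cluster sizes. At $s=r$ the loss becomes bounded in the SNR, and at $s=r^2$ it becomes bounded in the number of users.

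\emph{Remark 5:} Consider a parallel Gaussian multiple access channel with $K$ single-antenna transmitters, $r$ receive antennas and $N$ subcarriers. Its sum capacity is \cite{Cheng,YuIWF}
\begin{equation}\label{mac}
\max_{p\text{ feasible}}\ \sum_n\ln\det\Big(I+\sum_kp_{kn}h_{kn}h_{kn}^*\Big).
\end{equation}
This is a special case of $V_K$, and all our lower-bound examples have this form. Theorems~\ref{thm1} and~\ref{thm2} therefore give the worst-case loss of sum capacity when each subcarrier is assigned to at most $s$ transmitters. In particular, for $r=1$, an exclusive assignment of whole subcarriers comes within $0.531K$ bits of the sum capacity, for any number of subcarriers.

\section{Distributed Implementation and Complexity}\label{sec:joint}
With interference, our algorithms convert an allocation found by other means. In the convex model \eqref{convex}, they lead to complete algorithms for \eqref{problem}. This section is restricted to that model.

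Put $\mu_n=\sum_kp_{kn}/P_k$. Every $s$-clustered allocation has $\mu_n\le s$. Hence $V_s$ is at most the value $\bar V$ of the convex program
\begin{equation}\label{relax}
\max\Big\{\sum_nw_n\ln(1+u_n):\ p\text{ feasible},\ \mu_n\le s\ \forall n\Big\}.
\end{equation}
Applied to a solution of \eqref{relax}, Algorithm A achieves at least $\bar V-w_{\max}K/(es)$. The following variant avoids its global assignment step.

\noindent\textbf{Algorithm C: Local Cluster Selection}

\emph{Step 1.} Each user draws $s$ antennas independently, choosing $k$ with probability $\gamma_{kn}p_{kn}/u_n$. For each draw it sends a request of size $z_{kn}=u_n/(s\gamma_{kn})$.

\emph{Step 2.} Each antenna divides its whole power among the requests it receives, in proportion to their sizes.

\begin{Theorem}\label{thm3}
In the convex model, Algorithm C turns any feasible $p$ into an $s$-clustered $p'$ such that, for every user,
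\begin{equation}\label{local}
\E C_n(p')\ge\ln\Big(1+\frac{u_n}{1+\mu_n/s}\Big).
\end{equation}
If $p$ solves \eqref{relax}, the expected weighted sum rate is at least
\begin{equation}\label{three}
\max\Big\{\bar V-\frac{w_{\max}K}{s},\ \bar V-\ln2\sum_nw_n,\ \frac{\bar V}{2}\Big\}.
\end{equation}
\end{Theorem}

\begin{Theorem}\label{thm4}
There is an absolute constant $c>0$ such that the following holds for every fixed $s\ge1$ in the convex model with arbitrary weights. Unless P${}={}$NP, no polynomial-time algorithm always returns an $s$-clustered allocation of value at least $V_s-c\,w_{\max}K/s$. The same is true of the guarantees $V_s-c\sum_nw_n$ and $(1-c)V_s$.
\end{Theorem}
\begin{IEEEproof}
Both theorems are proved in Appendix~\ref{app:alg}.
\end{IEEEproof}

\emph{Remark 6:} Program \eqref{relax} can be solved to any prescribed accuracy in polynomial time, and that accuracy adds to the errors above. For $s=1$ and equal weights, the factor $1/2$ in \eqref{three} is not the best known: submodularity of water-filling \cite{TTV}, combined with \cite{Vondrak}, gives $1-1/e$. The bounds in \eqref{three} hold for all cluster sizes and weights.

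\section{Conclusions}\label{sec:concl}
We have bounded the cost of small clusters in noncoherent CoMP, with known gains, one channel per user and interference treated as noise. For single-antenna users it is at most $K/(es)$ nats in total, with a sharp constant. For users with $r\le s$ antennas and $K\ge32s$, its worst case is given by \eqref{law} up to absolute constants. Larger gains must come from mechanisms outside this model, such as coherent transmission, decoding of interference, or diversity against fading that the transmitters do not know. The exact constants for $r\ge2$ remain open.

\appendices
\section{Proof of Lemma~\ref{lem1}}\label{app:lem1}
We drop the index $n$. Since $\E p'\le p$, almost surely every link of $p'$ is a link of $p$. Thus $S(p')=U\Sigma(p')U^*$, where $\Sigma(p')=U^*S(p')U$. This matrix is almost surely positive definite, because $D(p')$ is integrable. Define
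\[
M(p')=\big(\Sigma(p')^{-1}+U^*J(p')^{-1}U\big)^{-1}.
\]
Then
\begin{align}
C(p')&=\ln\det\big(I+\Sigma(p')U^*J(p')^{-1}U\big)\nonumber\\
&=D(p')-\ln\det M(p').\label{mmse}
\end{align}
The matrix $M(p')$ is the minimum error covariance for linear estimation of a vector $v$ of covariance $\Sigma(p')$ from $Uv$ plus independent noise of covariance $J(p')$. So for every filter $F$ we have $M(p')\preceq M_F(p')$, where
\[
M_F(p')=(I-FU)\Sigma(p')(I-FU)^*+FJ(p')F^*.
\]
Choose the $F$ that is optimal at $p$, so that $M_F(p)=M(p)$. The map $M_F$ is affine and nondecreasing in each power. Concavity and monotonicity of $\ln\det$ give
\[
\E\ln\det M(p')\le\ln\det M_F(\E p')\le\ln\det M(p).
\]
Substituting this into \eqref{mmse} proves the lemma.

\section{Proofs of Lemma~\ref{lem2} and Theorem~\ref{thm1}}\label{app:thm1}
\subsection{Proof of Lemma~\ref{lem2}}
Fix an antenna and drop the index $k$. The claim is trivial if it has no links. Otherwise, let $z(t)$ equal $z_n$ on the interval of user $n$, and zero after the last interval. This function is nonincreasing, and $\int_0^\infty z=\sum_np_n\le P$. In every outcome,
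\begin{equation}\label{sandwich}
z(i+1)\le\zeta_i\le z(i).
\end{equation}
This is clear for an occupied slot. A slot can be empty only if the intervals do not cover it, and then $z(i+1)=0$.

Put $d=P-\sum_{i\ge1}z(i)$. If $i_0$ is the last slot that meets an interval, then
\[
\sum_{i\ge1}z(i)=\sum_{i=1}^{i_0}z(i)\le\int_0^{i_0}z<\int_0^\infty z\le P,
\]
so $d>0$. The right inequality of \eqref{sandwich} gives $\ell\ge d>0$. The left inequality gives $\ell-\zeta_0=P-\sum_{i\ge0}\zeta_i\le d$. We claim that
\begin{equation}\label{linear}
\rho\le1+\frac{\zeta_0-\ell}{d}.
\end{equation}
If $\zeta_0>\ell$, then $\rho=1+(\zeta_0-\ell)/\ell$, and \eqref{linear} follows from $\ell\ge d$. Otherwise $\rho=0$, and \eqref{linear} follows from $\ell-\zeta_0\le d$. Finally,
\[
\E(\zeta_0-\ell)=\sum_{n,i}f_{n,i}z_n-P=\sum_np_n-P\le0.
\]
Taking expectations in \eqref{linear} gives $\E\rho\le1$.

\subsection{Upper Bound}
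Since $\ell_k>0$, the output is feasible. Each user has $s$ requests and hence at most $s$ links. The expected power requested on link $(k,n)$ is $z_{kn}\sum_if_{n,ki}=p_{kn}$, so $\E p'\le p$.

For the $j$th request of user $n$, put $\rho_{n,j}=\rho_k$ if it lies in slot $0$ of antenna $k$, and $\rho_{n,j}=0$ if it lies in a later slot. The granted fraction of this request is $1/\max\{1,\rho_{n,j}\}$. By \eqref{size}, $S_n(p')/S_n(p)$ is the average of these $s$ fractions. Concavity of $\ln$ and of $\psi$ gives
\[
D_n(p)-D_n(p')\le\frac1s\sum_j\ln^+\rho_{n,j}\le\psi\Big(\frac1s\sum_j\rho_{n,j}\Big).
\]
Let $\kappa_n=\E\sum_j\rho_{n,j}$. By Lemma~\ref{lem2}, $\sum_n\kappa_n=\sum_k\E\rho_k\le K$. Jensen's inequality and Lemma~\ref{lem1} now give \eqref{peruser}.

Take $p$ optimal for $V_K$. Some outcome is at least as good as the expectation, so
\[
V_K-V_s\le w_{\max}\sum_n\psi(\kappa_n/s)\le w_{\max}N\psi\Big(\frac{K}{sN}\Big).
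\]

\subsection{Lower Bound}
Use the convex model with unit weights and $P_k=1$. Let $j\le N$ users have gain $g$ from every antenna, and let the other users have gain zero. Equal splitting gives $V_K\ge j\ln(1+gK/j)$, whereas $V_s\le j\ln(1+gs)$. Letting $g\to\infty$ yields
\[
G_1(K,N,s)\ge\varphi(j),\qquad\varphi(j)=j\ln\frac{K}{js}.
\]
If $K\ge esN$, the choice $j=N$ matches \eqref{G1}. Otherwise, put $j_0=K/(es)$ and $j=\lceil j_0\rceil\le N$. We have $\varphi(j_0)=j_0$, $\varphi'(j_0)=0$, and $\varphi''\ge-1/j_0$ on $[j_0,j]$. Hence $\varphi(j)\ge j_0-1/(2j_0)$, which is \eqref{G1low}.

\section{Proof of the Upper Bound in Theorem~\ref{thm2}}\label{app:up}
Write $t=K/(sN)$. The \emph{cost} of an operation to user $n$ is the decrease of $D_n$. Multiplying the power of a link of leverage $\tau$ by $1+\xi$ costs
\begin{equation}\label{cost}
-\sum_i\ln(1+\xi\lambda_i),
\end{equation}
where the $\lambda_i$ are the eigenvalues of $x_{kn}(U_n^*S_n(x)U_n)^{-1}U_n^*A_{kn}U_n$. They are nonnegative and sum to $\tau$.

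\emph{Deletions.} A user with $m>r$ links has a link of leverage $\tau\le r/m$. Since $\prod_i(1-\lambda_i)\ge1-\tau$, deleting it costs at most
\begin{equation}\label{delete}
\ln\frac{m}{m-r},
\end{equation}
which is at most $2r/m$ when $m\ge2r$.

\emph{Exchanges.} For each of the two links, $\xi$ is symmetric about zero and $|\xi|\le1$. If $\tau\le1/2$, then by \eqref{cost} the expected cost for that link is
\begin{equation}\label{exchange}
-\frac12\sum_i\ln(1-\xi^2\lambda_i^2)\in[0,\tau^2].
\end{equation}

\emph{Step 1.} The Hermitian $r\times r$ matrices form a real space of dimension $r^2$. So the directions on the current links that preserve every $S_n$ form a space of dimension at least $\sum_n[m_n-r^2]^+$. While this exceeds $K$, some nonzero direction also preserves the $K$ antenna totals. It has entries of both signs, so the segment is bounded and a link vanishes at each end. These moves have no cost, and there are at most $KN$ of them.

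Let $m_0=\max\{s,r^2\}$, and note that $m_0+1\ge2r$. By \eqref{delete}, pruning a user with $m_n>m_0$ costs at most
\[
\sum_{m=m_0+1}^{m_n}\frac{2r}{m}\le2r\ln\frac{m_n}{m_0}\le2r\ln\Big(1+\frac{[m_n-r^2]^+}{s}\Big).
\]
By concavity, the total is at most $2rN\ln(1+t)$. From now on, $s<r^2$.

\emph{Step 2.} Every phase has $m\ge4r$, so light links have leverage at most $1/2$. At the start of phase $m$, each user has at most $m'=\min\{2m,r^2\}$ links. Thus $\sum_n[m_n-m]^+\le N(m'-m)$. Each exchange reduces this sum with probability at least $1/2$, and never increases it. The expected number of exchanges is therefore at most $2N(m'-m)$. By \eqref{exchange}, each has conditional expected cost at most $8r^2/m^2$. Their total expected cost is at most
\[
16Nr^2\,\frac{m'-m}{m^2}\le32Nr^2\Big(\frac1m-\frac1{m'}\Big).
\]
Over all phases this telescopes to $32N(r^2/s_0-1)\le32N(r^2/s-1)$.

When the exchanges of a phase stop, there are at most $K$ light links. A user has fewer than $m/2$ links of leverage above $2r/m$. Hence a user with more than $m$ links has more than $m/2$ light links, and there are at most $\min\{N,2K/m\}$ such users. Pruning one of them takes at most $m$ deletions, and so costs at most $2r$. For $y\ge0$,
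\[
\min\{1,2y\}\le\frac{3y}{1+y}\le6\ln\frac{1+y}{1+y/2}.
\]
Since $s_0\ge s$, the pruning in all phases costs at most
\[
2rN\sum_{j\ge0}\min\{1,2t/2^j\}\le12rN\ln(1+t).
\]

\emph{Step 3.} This step acts only if $s<s_0=\min\{r^2,4r\}$. By \eqref{delete}, it then costs each user at most $\ln\binom{s_0}{r}\le4r\ln2\le3r$. If $r\ge8$, then $r^2/s-1\ge r/8$. If $r<8$, then $r^2/s-1\ge1/s\ge1/28$. In both cases $3r$ is at most an absolute constant times $r^2/s-1$.

Every operation preserves feasibility and does not increase the conditional expectation of any power. It has nonnegative conditional expected cost for each user, and it changes each $D_n$ by at most $\ln(r+1)$. The expected number of operations is polynomially bounded. By optional stopping, $\E p'\le p$, and the numbers $\E[D_n(p)-D_n(p')]$ are nonnegative with sum at most $c_2\Gamma$. Lemma~\ref{lem1} gives \eqref{upper}. Taking $p$ optimal for $V_K$ gives $G_r(K,N,s)\le c_2\Gamma$.

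\section{Proof of the Lower Bounds in Theorem~\ref{thm2}}\label{app:low}
All examples have the form \eqref{mac} with unit weights. Antennas and users that are not mentioned have zero gains. It suffices to obtain each term of \eqref{law} by a separate example. The standard basis vectors of $\mathbb C^r$ are denoted by $e_i$.

\subsection{The Pooling Term}
Let $K'=r\lfloor K/r\rfloor\ge K/2$ and $P_k=1$. Take $j$ identical users. For each $i$, let $K'/r$ antennas have channel vector $\sqrt g\,e_i$. Equal splitting gives each user the rate $r\ln(1+gK'/(rj))$.

If $s<r$, a user with $s$ links gets at most $s\ln(1+gs)$, so the gap is unbounded as $g\to\infty$. If $s\ge r$, it gets at most $r\ln(1+gs/r)$ by concavity. Hence
\[
G_r(K,N,s)\ge jr\ln\frac{K}{2js}.
\]
Let $K\ge32s$, $t=K/(sN)$ and $j=\min\{N,\lfloor K/(8s)\rfloor\}$. If $j=N$, then $t\ge8$, and the bound is $rN\ln(t/2)\ge\frac12rN\ln(1+t)$. Otherwise $j\ge K/(16s)$, and the bound is at least $rK/(16s)\ge\frac1{16}rN\ln(1+t)$.

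\subsection{A Test for the Shaping Term}
Let $r\le s<r^2$. Take $N$ identical users with channel vectors $h_k$, and let $P_k=N$. Put
\[
X_0=I+\sum_kh_kh_k^*,\qquad X_n=I+\sum_kp_{kn}h_kh_k^*,
\]
and define
\[
\Delta(X)=\tr\big[X_0^{-1}(X-X_0)\big]-\ln\det(X_0^{-1}X).
\]
Equal splitting achieves $N\ln\det X_0$. Every feasible allocation has $\sum_n(X_n-X_0)\preceq0$, and therefore
\begin{equation}\label{breg}
\sum_n\ln\det X_n\le N\ln\det X_0-\sum_n\Delta(X_n).
\end{equation}
So it is enough to bound $\Delta(X_n)$ from below for a user with at most $s$ links.

Suppose that there are Hermitian matrices $E_k$ such that $\tr(E_kh_lh_l^*)$ is $1$ for $l=k$ and $0$ otherwise. Let $Z$ be the set of antennas of the construction that do not serve the user, and let $E_Z=\sum_{k\in Z}E_k$. Then $\tr[E_Z(X_n-X_0)]=-|Z|$. We claim that
\begin{equation}\label{test}
\Delta(X_n)\ge\epsilon|Z|-\epsilon^2\|X_0\|^2\|E_Z\|_F^2
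\end{equation}
whenever $\epsilon\ge0$ and $\epsilon\|X_0\|\|E_Z\|\le1/2$.

To see this, put $\tilde X=X_0^{-1/2}X_nX_0^{-1/2}$ and $Y=-\epsilon X_0^{1/2}E_ZX_0^{1/2}$, so that $\|Y\|\le1/2$. The eigenvalues of $(I-Y)\tilde X$ are positive, hence $\ln\det[(I-Y)\tilde X]\le\tr[(I-Y)\tilde X]-r$. Using $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, we obtain
\begin{align*}
\Delta(X_n)&=\tr\tilde X-r-\ln\det\tilde X\\
&\ge\tr(Y\tilde X)+\ln\det(I-Y)\\
&\ge\tr[Y(\tilde X-I)]-\|Y\|_F^2,
\end{align*}
which gives \eqref{test}.

\subsection{The Case $s\ge r^2/32$}
Use the following $r^2\le K$ vectors: all $e_i$, and for each pair $i<j$, the vectors $(e_i+e_j)/\sqrt r$ and $(e_i+\sqrt{-1}\,e_j)/\sqrt r$. The absolute row sums of $X_0$ are at most $4+\sqrt2$, so $\|X_0\|\le6$.

The matrices $h_kh_k^*$ form a basis of the Hermitian matrices. Indeed, in the expansion of a Hermitian $H$, the two coefficients of the pair $i<j$ are $r\,\mathrm{Re}\,H_{ij}$ and $-r\,\mathrm{Im}\,H_{ij}$. The coefficient of $e_ie_i^*$ is then fixed by $H_{ii}$, and its modulus is at most $\sqrt2\sum_j|H_{ij}|$. The squares of all coefficients thus sum to at most
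\[
(r^2/2+2r)\|H\|_F^2\le3r^2\|H\|_F^2.
\]
Let $(E_k)$ be the dual basis. Then $\tr(E_ZH)$ is a sum of $|Z|$ coefficients, so the Cauchy--Schwarz inequality gives $\|E_Z\|_F^2\le3r^2|Z|\le3r^4$. We may take $\epsilon=1/(216r^2)$ in \eqref{test}. Since $|Z|\ge r^2-s$,
\[
\Delta(X_n)\ge\frac{r^2-s}{432r^2}\ge\frac{1}{432\cdot32}\Big(\frac{r^2}{s}-1\Big).
\]

\subsection{The Case $s<r^2/32$}
We use vectors supported on the lines of a finite plane, in the spirit of the design-based frames of \cite{Fickus}. Choose a prime $q$ with $\sqrt{2s}\le q\le2\sqrt{2s}$, and put $b=\lfloor r/q\rfloor$. Since $q\le r/2$ and $r\le s\le q^2$, we have $2\le b\le q$.

Index $bq$ of the coordinates by the pairs $(i,y)$ with $0\le i<b$ and $y\in\mathbb F_q$. Let $\omega$ be a primitive $q$th root of unity. For $a,c\in\mathbb F_q$, define
\[
h_{a,c}=q^{-1/2}\sum_{i=0}^{b-1}\omega^{ia^2}e_{(i,\,ai+c)}.
\]
This uses $q^2\le8s\le K$ antennas.

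For a vector $v$, let $\hat v(i,\nu)$ be the unitary Fourier transform of $v(i,y)$ in the variable $y$. Parseval's identity in $c$ gives
\[
\sum_{a,c}|h_{a,c}^*v|^2=\frac1q\sum_{\nu}\sum_a\Big|\sum_i\omega^{i(\nu a-a^2)}\hat v(i,\nu)\Big|^2.
\]
For fixed $\nu$, the map $a\mapsto\nu a-a^2$ takes each value at most twice. A second use of Parseval's identity bounds the right side by $2\|v\|^2$. Thus $\sum_kh_kh_k^*\preceq2I$ and $\|X_0\|\le3$.

Let $O_k$ be the off-diagonal part of $h_kh_k^*$, and put $\beta=\|O_k\|_F^2=b(b-1)/q^2$. Two distinct lines share at most one coordinate, so the matrices $O_k$ have disjoint supports. We may therefore take $E_k=O_k/\beta$, and then $\|E_Z\|_F^2=|Z|/\beta$. Both $\sum_{k\in Z}h_kh_k^*$ and its diagonal part lie between $0$ and $2I$, so $\|E_Z\|\le2/\beta$.

Take $\epsilon=\beta/18$ in \eqref{test}. Since $|Z|\ge q^2-s\ge q^2/2$ and $b\ge r/(2q)$,
\[
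\Delta(X_n)\ge\frac{\beta|Z|}{36}\ge\frac{b^2}{144}\ge\frac{r^2}{144\cdot32\,s}.
\]
In both cases, \eqref{breg} shows that the gap is at least an absolute constant times $N(r^2/s-1)$. This completes the proof.

\section{Proofs of Theorems~\ref{thm3} and~\ref{thm4}}\label{app:alg}
\subsection{Proof of Theorem~\ref{thm3}}
Let $L_k$ be the total size of the requests received by antenna $k$. The expected contribution of user $m$ to $L_k$ is $p_{km}$. Let $k_1,\dots,k_s$ be the draws of user $n$. By independence, $\E[L_k\mid k_j=k]\le z_{kn}+P_k$. Hence the random variable $\Lambda=\frac1s\sum_jL_{k_j}/P_{k_j}$ satisfies
\[
\E\Lambda\le1+\sum_k\frac{\gamma_{kn}p_{kn}}{u_n}\cdot\frac{z_{kn}}{P_k}=1+\frac{\mu_n}{s}.
\]
The new SNR of the user is $\frac{u_n}{s}\sum_jP_{k_j}/L_{k_j}$. This is at least $u_n/\Lambda$, because an arithmetic mean dominates the harmonic mean. The function $\Lambda\mapsto\ln(1+u_n/\Lambda)$ is convex and decreasing, so Jensen's inequality gives \eqref{local}.

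The right side of \eqref{local} is at least $C_n(p)-\ln(1+\mu_n/s)$, and also at least $C_n(p)/(1+\mu_n/s)$. Now \eqref{three} follows from $\sum_n\mu_n\le K$ and $\mu_n\le s$.

\subsection{Proof of Theorem~\ref{thm4}}
We use a theorem of Petrank \cite{Petrank}. Consider three-dimensional matching instances with three parts of size $q$, in which each element lies in at most three triples. For some absolute $\eta>0$, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\eta)q$ triples. The number $T$ of triples is at most $3q$, and we may assume $T>q$.

Take $s$ disjoint copies of such an instance. Each triple becomes an antenna with $P_k=1$, so $K=sT$. Each of the $3sq$ elements becomes a user of weight $1$, with gain $3$ from the triples that contain it and gain $0$ from the others. Add $T-q$ \emph{heavy} users of weight $6s$, with gain $1/s$ from every antenna. Put $V^*=\ln2\sum_nw_n$.

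Suppose that there is a perfect matching. Its $sq$ antennas give power $1/3$ to each of their elements, and each heavy user takes $s$ of the other antennas. Every SNR is then $1$, so $V_s\ge V^*$.

Now consider an instance of the second kind and any $s$-clustered allocation. The function
\[
\chi(u)=\ln2+\frac{u-1}{2}-\ln(1+u)
\]
is convex and nonnegative, and $\chi(u)\ge\chi(0)-u/2$ with $\chi(0)=\ln2-\frac12>0$. The value of the allocation is
\begin{equation}\label{value}
V^*+\frac12\sum_nw_n(u_n-1)-\sum_nw_n\chi(u_n).
\end{equation}

Choose a set $\mathcal H$ of exactly $s(T-q)$ antennas that contains all antennas serving heavy users. Write the total power of the heavy users as $s(T-q)-\delta$, where $\delta\ge0$. The element users receive total power at most $sq+\delta$. The middle term of \eqref{value} is therefore at most $\frac32\delta-3\delta=-\frac32\delta$.

Among the $sq$ triples outside $\mathcal H$, a maximal matching has at most $(1-\eta)sq$ triples, and each other triple adds at most two elements. So at least $\eta sq$ elements lie in none of these triples. Those elements draw power only from $\mathcal H$, hence their SNRs sum to at most $3\delta$. It follows that
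\[
\sum_nw_n\chi(u_n)\ge\eta sq\,\chi(0)-\tfrac32\delta.
\]
Substituting both bounds into \eqref{value} gives $V_s\le V^*-\eta\chi(0)\,sq$.

Finally, $w_{\max}K/s\le18sq$ and $V^*\le\sum_nw_n\le15sq$. With $c=\eta\chi(0)/36$, each of the three guarantees would distinguish the two kinds of instances.

\end{document}
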